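# The Exact Approximation Ratio of Fast Cost-Constrained Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** When covariates have prices and the budget does not cover the true model, an algorithm should be compared with the best affordable fit. We make this comparison exact for the fast cost-constrained regression (FCR) algorithm of Hyun and Wang, with squared loss and normalized columns. Suppose that the Gram matrix has eigenvalues in $[1-\delta,1+\delta]$ on every union of four affordable sets, with $0<\delta<2-\sqrt2$. Then the best FCR iterate has at most $\Phi(\delta)$ times the optimal loss, where $\Phi(\delta)=1+3\delta+O(\delta^2)$ is an explicit algebraic function. A seven-variable example shows that $\Phi(\delta)$ cannot be lowered for any such $\delta$, even by changing the stopping rule or the step sizes. For $\delta<1/2$, the competing projected gradient method has a strictly worse ratio. Under sub-Gaussian noise, we obtain an oracle inequality whose leading constant is the best possible for FCR. Finally, one expensive variable can keep the ratio above $1+2.9\delta$, however far the budget exceeds the cost of the benchmark. In contrast, the ratio is at most one if $\delta\le0.16$ and neither the benchmark nor any single variable costs more than one thirtieth of the budget.

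*Key words and phrases:* approximation ratio, budget, cost constraint, hard thresholding pursuit, lower bound, oracle inequality

## 1. Introduction

A clinic that pays for each measurement can seldom order every informative test. It has to choose a panel that fits its budget, and it has to accept some error even with unlimited training data. Finding the best panel is NP-hard in general, so an iterative method is used, and this adds a second error.

Hyun and Wang (in press) proposed FCR for this task. It alternates a knapsack problem with a least squares fit. In their experiments it needs few iterations and tends to outperform the projected gradient method, HCR, of Yu et al. (2022). Their Theorem 3 bounds the estimation error by a transient term, a noise term, and a multiple of the distance $R_{\mathcal C}$ from the true coefficient to the affordable vectors. The multiplier is at least $4+\sqrt2$ however close the design is to orthogonal, although FCR is exact on orthogonal designs. We ask what FCR really loses when the budget binds.

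### 1.1 Problem Statements

Let $y\in\mathbb R^n$, and let $X\in\mathbb R^{n\times p}$ have columns of norm $\sqrt n$. Put
$$\Sigma=X^\top X/n,\qquad L(x)=\|y-Xx\|^2/n,\qquad d(x)=X^\top(y-Xx)/n,$$
where $\|\cdot\|$ is the Euclidean norm. We write $x_S$ for $x$ with its entries outside $S$ set to zero.

Variable $j$ has price $c_j>0$, and the budget is $C$. A set $S$ is *affordable* if $c(S)=\sum_{j\in S}c_j\le C$. Let $\mathcal A$ be the family of affordable sets and $q$ their largest size. Let $\mathcal C$ be the set of vectors with affordable support, and let $L^*=\min_{x\in\mathcal C}L(x)$.

**Definition 1.** For $0<\delta<1$, condition $\mathrm R(\delta)$ holds if the eigenvalues of $\Sigma_{UU}$ lie in $[1-\delta,1+\delta]$ whenever $U$ is a union of four affordable sets. A *$\delta$-instance* is a problem in which $y=X\beta^{true}$ and all eigenvalues of the full matrix $\Sigma$ lie in $[1-\delta,1+\delta]$.

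We write $\kappa=(1+\delta)/(1-\delta)$. We seek the smallest constant that bounds $\min_kL(\beta^k)/L^*$ under $\mathrm R(\delta)$, where $\beta^k$ are the FCR iterates. All our examples are $\delta$-instances, so imposing the eigenvalue bound on larger sets does not change the answer.

### 1.2 Literature review

With equal prices, FCR is hard thresholding pursuit (Foucart, 2011), also studied as SDAR by Huang et al. (2018). In terms of the restricted isometry constants $\delta_k$, Foucart proved stable recovery for $\delta_{3q}<1/\sqrt3$, and Xie (2023) proved recovery for $\delta_{2q}<1/\sqrt7$. For iterative hard thresholding, see Zhao and Luo (2020), and Jo (2013) for knapsack projections. These analyses establish a contraction toward a sparse vector and treat the rest of the signal as noise. They do not identify the worst ratio of losses.

A second line of work matches the best sparse loss by selecting more variables than the benchmark does (Jain et al., 2014; Axiotis and Sviridenko, 2020). Lin et al. (2026) give a conditional lower bound on that overhead. Das and Kempe (2011) keep the model size fixed and bound the variance explained by greedy methods. We know of no earlier exact loss ratio for FCR or for its equal-price case.

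Our fixed points are the knapsack form of the stationary points of Beck and Eldar (2013). The idea of combining quadratic inequalities with weights that are tight on a worst trajectory comes from Drori and Teboulle (2014) and Lessard et al. (2016).

### 1.3 Our contributions

Under $\mathrm R(\delta)$ with $\delta<2-\sqrt2$, we find the exact ratio $\Phi(\delta)$ of the best FCR iterate. The worst case is a cycle of length two. The matching upper bound uses the midpoint of consecutive iterates and a potential that remembers when each variable was dropped.

We also find the exact ratio at fixed points. For $\delta<1/2$, this shows that FCR is strictly better than HCR in the worst case. Finally, we show that the benefit of a larger budget depends on the price list. For $\delta\le0.16$, a constant-factor surplus removes the loss if all prices are small, whereas no surplus removes it if one price may be large.

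Section 2 describes the algorithms and their fixed points. Section 3 states the main results, Section 4 illustrates them, and Section 5 concludes. All proofs are in Supplement S1.

## 2. Fast Cost-constrained Regression and Its Fixed Points

### 2.1 The algorithms

**Algorithm 1 (FCR).** Start from $S_0=\emptyset$ and $\beta^0=0$. For $k=0,1,\dots$:

1. Set $z^k=\beta^k+d(\beta^k)$.
2. Choose $S_{k+1}\in\mathcal A$ to maximize $\|z^k_S\|^2$ over $S\in\mathcal A$.
3. Let $\beta^{k+1}$ be the least squares fit on $S_{k+1}$.

This is the iteration in the text of Section 2.1 of Hyun and Wang. Step 2 is solved exactly, so $z^k_{S_{k+1}}$ is a Euclidean projection of $z^k$ onto $\mathcal C$. Ties are broken lexicographically in favor of smaller indices. Only the statement about step sizes in Theorem 3 uses this convention.

HCR with step $s$ replaces $x$ by a projection of $x+s\,d(x)$ onto $\mathcal C$, without refitting. Its step is at most $1/\lambda_{\max}(\Sigma)$.

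### 2.2 Fixed points

Call $x$ an *$s$-fixed point* if it is a projection of $x+s\,d(x)$ onto $\mathcal C$. If FCR selects the same set twice in a row, it has reached a $1$-fixed point.

**Theorem 1.**

*(a) Assume $\mathrm R(\delta)$, $0<s\le1$ and $\theta:=s(1-\delta^2)-\delta>0$. Every $s$-fixed point $x$ satisfies $L(x)\le\theta^{-2}L^*$.*

*(b) Let $\delta+\delta^2<1$ and $R<(1-\delta-\delta^2)^{-2}$. On some $\delta$-instance, FCR reaches a $1$-fixed point with loss greater than $RL^*$.*

*(c) Let $\delta<1/2$, $0<s\le1/(1+\delta)$ and $R<(1-2\delta)^{-2}$. On some $\delta$-instance with $\lambda_{\max}(\Sigma)=1+\delta$, every iterate of HCR with step $s$, started at zero, has loss greater than $RL^*$.*

Thus (a) is sharp at $s=1$ and at $s=1/(1+\delta)$. It does not settle the behavior of FCR, which need not decrease the loss or reach a fixed point.

## 3. Theoretical Analysis

Put $\delta_*=2-\sqrt2\approx0.586$.

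**Definition 2.** For $0<\delta<\delta_*$, define $\omega\in(1,1+\sqrt2)$ and $\Phi(\delta)$ by
$$\kappa=\frac{2\omega(\omega^2+\omega+1)}{(\omega+1)^3-2\omega^3},\qquad \Phi(\delta)=\frac{2\omega(\omega+1)}{(1+2\omega-\omega^2)^2}.\tag{3.1}$$

With $\rho=1+1/\omega$, the first equation reads $2/\kappa=\rho+1-3/(\rho^2-\rho+1)$. The right side increases from $2/(1+2\sqrt2)$ to $2$ on $(\sqrt2,2)$, so $\omega$ is unique and continuous in $\delta$. We have $\Phi(\delta)=1+3\delta+O(\delta^2)$ near zero, and $\Phi(\delta)\to\infty$ as $\delta\uparrow\delta_*$.

**Theorem 2.** *Assume $\mathrm R(\delta)$ with $\delta<\delta_*$. Let $F=L-L_0$, where the constant $L_0$ is such that $F\ge0$ on every vector supported on a union of four affordable sets. For every $b\in\mathcal C$,*
$$\min_{k\ge0}F(\beta^k)\le\Phi(\delta)F(b).\tag{3.2}$$
*Moreover, there is a constant $D$ depending only on $\delta$ such that, for all integers $K\ge1$,*
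$$\min_{k<2K}F(\beta^k)\le\Phi(\delta)F(b)+\frac DK\left\{F(b)+e^{-K/D}F(0)\right\}.\tag{3.3}$$

The choice $L_0=0$ is always allowed and gives $\min_kL(\beta^k)\le\Phi(\delta)L^*$. Nothing is assumed about $y$ or the prices, and the best iterate can be identified from the data.

Hyun and Wang give $\delta_{2q}\le0.1599$ as an explicit sufficient condition for their theorem. Splitting a support into four blocks shows that $\delta_{4q}\le3\delta_{2q}$. With our $q$, their condition therefore implies $\mathrm R(0.48)$, which Theorem 2 covers.

**Theorem 3.** *Let $0<\delta<\delta_*$ and $R<\Phi(\delta)$. There is a $\delta$-instance with seven variables, unit prices and budget five on which $L^*>0$ and*
$$L(\beta^k)>RL^*\quad\text{for every }k\ge0.$$
*The conclusion holds on the same instance if Step 1 is replaced by $z^k=\beta^k+s_kd(\beta^k)$, for any positive and possibly data-dependent $s_k$.*

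Theorems 2 and 3 show that $\Phi$ is the exact ratio, and that no finite ratio exists for $\delta\ge\delta_*$. They also show that the unit step of FCR has the best worst-case ratio among all step-size rules, although it does not use $\delta$.

For the statistical model, let $X$ be fixed and $y=X\beta^{true}+\zeta$. Assume that the $\zeta_i$ are independent with $\mathbb Ee^{t\zeta_i}\le e^{\sigma^2t^2/2}$ for all $t$. Put $r(x)=\|X(x-\beta^{true})\|/\sqrt n$, and let $\beta^*$ minimize $r$ over $\mathcal C$.

**Corollary 1.** *Assume $\mathrm R(\delta)$ with $\delta<\delta_*$, and let $\hat\beta$ be an FCR iterate of smallest loss. For $0<\alpha<1$, with probability at least $1-\alpha$,*
$$r(\hat\beta)\le\sqrt{\Phi(\delta)}\,r(\beta^*)+\left\{1+\sqrt{\Phi(\delta)}\right\}\epsilon_n,\qquad \epsilon_n=2\sigma\sqrt{\frac{\log(2|\mathcal A|^6/\alpha)}n}.$$
*The coefficient of $r(\beta^*)$ cannot be reduced, whichever iterate is reported.*

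If $\beta^{true}$ has $p_0$ nonzero entries, then $r(\beta^*)\le\sqrt{1+\delta_{p_0}}\,R_{\mathcal C}$. Corollary 1 is thus a prediction counterpart of the bound of Hyun and Wang, with a leading constant that tends to one as $\delta\to0$.

One might hope to offset the factor $\Phi$ by spending more than the benchmark does. Whether this works depends on the prices. Define
$$\Psi(\delta)=\frac{1-\delta/2}{(1-\delta/\delta_*)^2},$$
which exceeds $1+2.9\delta$ on $(0,\delta_*)$.

**Theorem 4.**

*(a) Let $0<\delta<\delta_*$, $R<\Psi(\delta)$ and $C\ge5$. There are a $\delta$-instance with budget $C$ and prices $(1,1,1,1,1,C-3)$, and a vector $b$ of cost at most five, such that $L(b)>0$ and $L(\beta^k)>RL(b)$ for every $k$.*

*(b) Assume $\mathrm R(\delta)$ with $\kappa^2<2$, and let $\ell\ge(1+\delta)^2/(2-\kappa^2)$ be an integer. If every price and the cost of $b$ are at most $C/(2\ell)$, then $\min_kL(\beta^k)\le L(b)$.*

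In (b), one may take $\ell=15$ whenever $\delta\le0.16$.

## 4. Numerical Results

### 4.1 A motivating example

Take $\omega=2$, so that $\delta=17/39$. Consider three blocks of variables, of which any two are affordable. In block coordinates, let the Gram matrix be $(1+\delta)H^{-1}$, where
$$H=\frac1{11}\begin{pmatrix}15&4&-6\\4&15&-6\\-6&-6&20\end{pmatrix},\qquad \beta^{true}=\left(\frac{15}{11},\ \frac{15}{11},\ \frac5{11}+\varepsilon\right)^\top.$$
The third block is the weakest. Yet the fit on blocks 1 and 3 is $(1,0,1+\varepsilon)$, because block 3 absorbs part of the missing signal. The next score vector is $(1,1+\delta,1+\varepsilon)$, so FCR buys block 2 and drops block 1. By symmetry, it then reverses the exchange, and it never drops block 3.

Its loss is always $15(1+\delta)/11$. The loss on blocks 1 and 2 tends to $5(1+\delta)/44$ as $\varepsilon\downarrow0$. The ratio tends to $12=\Phi(17/39)$. Section S1.4 normalizes the columns and makes FCR enter this cycle from zero.

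### 4.2 Values of the ratios

Table 1: The formulas of Theorems 1–4, rounded to two decimals.

| $\delta$ | FCR fixed points, $(1-\delta-\delta^2)^{-2}$ | Lower bound at any surplus, $\Psi$ | FCR, $\Phi$ | Lower bound for HCR, $(1-2\delta)^{-2}$ |
|---|---|---|---|---|
| 0.1 | 1.26 | 1.38 | 1.39 | 1.56 |
| 0.2 | 1.73 | 2.08 | 2.09 | 2.78 |
| 0.3 | 2.69 | 3.57 | 3.60 | 6.25 |
| 0.4 | 5.17 | 7.95 | 8.00 | 25.00 |

At these values, an arbitrarily large surplus improves the worst case of FCR by less than one percent. The inequality $\Phi(\delta)<(1-2\delta)^{-2}$ holds for all $0<\delta<1/2$, as shown in Section S1.4.

## 5. Conclusion

For squared loss under $\mathrm R(\delta)$, the best FCR iterate has worst-case ratio exactly $\Phi(\delta)$ when $\delta<2-\sqrt2$. A better guarantee under this condition requires more than tuning the step sizes or the stopping rule. We have not determined the exact ratio of the last iterate, or the ratio when the eigenvalue bound covers only two or three affordable sets. The logistic version of FCR also remains open.

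## References

Axiotis, K. and M. Sviridenko (2020). Sparse convex optimization via adaptively regularized hard thresholding. arXiv:2006.14571.

Beck, A. and Y. C. Eldar (2013). Sparsity constrained nonlinear optimization: Optimality conditions and algorithms. *SIAM Journal on Optimization 23*, 1480–1509.

Das, A. and D. Kempe (2011). Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. arXiv:1102.3975.

Drori, Y. and M. Teboulle (2014). Performance of first-order methods for smooth convex minimization: A novel approach. *Mathematical Programming 145*, 451–482.

Foucart, S. (2011). Hard thresholding pursuit: An algorithm for compressive sensing. *SIAM Journal on Numerical Analysis 49*, 2543–2563.

Hsu, D., S. M. Kakade, and T. Zhang (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability 17*.

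Huang, J., Y. Jiao, Y. Liu, and X. Lu (2018). A constructive approach to $L_0$ penalized regression. *Journal of Machine Learning Research 19*, 403–439.

Hyun, H. J. and X. Wang (in press). Fast cost-constrained high dimensional regression. *Statistica Sinica*. doi:10.5705/ss.202024.0331.

Jain, P., A. Tewari, and P. Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. arXiv:1410.5137.

Jo, J. (2013). Iterative hard thresholding for weighted sparse approximation. arXiv:1312.3582.

Lessard, L., B. Recht, and A. Packard (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization 26*, 57–95.

Lin, H., V. Mirrokni, and D. P. Woodruff (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Xie, L.-J. (2023). Improved RIC bounds in terms of $\delta_{2s}$ for hard thresholding-based algorithms. *IEEE Signal Processing Letters 30*.

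Yu, G., H. Fu, and Y. Liu (2022). High-dimensional cost-constrained regression via nonconvex optimization. *Technometrics 64*, 52–64.

Zhao, Y.-B. and Z.-Q. Luo (2020). Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms. arXiv:2007.01451.

## Supplement S1. Proofs

Any positive definite matrix of order $p$ with unit diagonal is the Gram matrix of centered, normalized columns for every $n>p$. We may therefore specify examples by their Gram matrices.

### S1.1 Proof of Theorem 1

**Part (a).** Let $b$ attain $L^*$, with support $T$. Write $x=z_S$, where $z=x+s\,d(x)$ and $S$ solves the knapsack problem for $z$. Then $d(x)_S=0$, and comparing $S$ with $T$ gives
$$\|x_{S\setminus T}\|\ge s\|d(x)_{T\setminus S}\|.$$

Work on $U=S\cup T$ and put $H=\Sigma_{UU}^{-1}$. If $d(x)_U=0$, then $L(x)\le L(b)$. Otherwise write $d(x)_U=\lambda e$ with $\lambda>0$ and $\|e\|=1$. Let $v=x_{S\setminus T}/\|x_{S\setminus T}\|$, which is orthogonal to both $e$ and $b$.

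The numbers $H_\pm=(v^\top Hv+e^\top He)/2\pm|v^\top He|$ are Rayleigh quotients of $H$. Hence
$$|v^\top He|+\theta\sqrt{v^\top Hv\;e^\top He}\le\frac{1+\theta}2H_+-\frac{1-\theta}2H_-\le\frac{1+\theta}{2(1-\delta)}-\frac{1-\theta}{2(1+\delta)}=s.$$
The least squares fit on $U$ is $\tilde x=x+\lambda He$, and $L(x)-L(\tilde x)=\lambda^2e^\top He$. Also,
$$v^\top(\tilde x-b)\ge\lambda(s-|v^\top He|)\ge\lambda\theta\sqrt{v^\top Hv\;e^\top He}.$$
By Cauchy–Schwarz, the square of the left side is at most $v^\top Hv\,\{L(b)-L(\tilde x)\}$. Thus $\theta^2\{L(x)-L(\tilde x)\}\le L(b)-L(\tilde x)$. Since $\theta\le1$ and $L(\tilde x)\ge0$, part (a) follows.

**Parts (b) and (c).** Take variables $0,1,2$ with unit prices and budget two. For small $\varepsilon\in(0,\delta)$, let
$$\Sigma_{01}=\varepsilon,\qquad\Sigma_{12}=\sqrt{\delta^2-\varepsilon^2},\qquad\Sigma_{02}=0.$$
The eigenvalues of $\Sigma$ are $1$ and $1\pm\delta$. Put $s_0=1$ in (b) and $s_0=1/(1+\delta)$ in (c), and let $h=s_0+\varepsilon$. With $H=\Sigma^{-1}$ and $t>h$, set
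$$\bar x=(t,h,0)^\top,\qquad\beta^{true}=\bar x+H(0,0,1)^\top.$$
Then $d(\bar x)=(0,0,1)^\top$, so $\bar x$ is the fit on $\{0,1\}$, with loss $H_{22}$. The fit on $\{0,2\}$ has loss $(h+H_{12})^2/H_{11}$. The ratio of these losses does not depend on $t$, and it tends to $\{s_0(1-\delta^2)-\delta\}^{-2}$ as $\varepsilon\to0$. Fix $\varepsilon$ so that it exceeds $R$. It remains to show that the selected set is always $\{0,1\}$.

For large $t$, this holds at the first step, because $d(0)=(t+\varepsilon h,\ \varepsilon t+h,\ 1+\Sigma_{12}h)^\top$. FCR then moves to $\bar x$ and stays there, since its next score vector is $(t,1+\varepsilon,1)^\top$.

For HCR, put $\lambda_\pm=1-s\pm s\varepsilon\in(0,1)$. As long as $\{0,1\}$ is selected, the iterates satisfy
$$x_1^k=h+v_k,\qquad v_k=\tfrac12(t-h)\lambda_+^k-\tfrac12(t+h)\lambda_-^k,\qquad x_0^k-x_1^k=(t-h)(1-\lambda_+^k)\ge0.$$
For large $t$ we have $v_1\ge0$. Since $v_{k+1}\ge\lambda_+v_k$ and $\lambda_+\ge1-s\ge s\delta$, it follows that $v_{k+1}\ge s\delta v_k\ge0$ for $k\ge1$. The absolute score of variable 2 at such a step is
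$$s|1-\Sigma_{12}v_k|\le s+s\delta v_k<h+v_{k+1}.$$
So $\{0,1\}$ is selected again. ∎

### S1.2 Proof of Theorem 2

Define the positive constants
$$M=1+\delta,\qquad N=1+2\omega-\omega^2,\qquad Z=(\omega+1)^3-2\omega^3,\qquad a=\frac N{\omega+1},\qquad B=a\Phi=\frac{2\omega}N,$$
$$\chi=\frac{\omega-1}{\omega+1},\qquad\gamma=\frac{\omega^3-1}{\omega+1},\qquad\mu=\frac{3-\omega}2,\qquad\nu=\frac{N\chi}4,\qquad\Lambda=\frac{\omega(\omega+1)}2,\qquad\xi=\frac\chi{\omega^2+\chi}.$$
Both $a$ and $\mu$ are less than one. Expansion gives
$$\gamma+\mu+2\nu=\Lambda,\qquad\gamma+\omega=\omega^2+\chi,\qquad\frac{\omega^2}\Lambda=1+\chi,\qquad1-\frac1\Phi=\frac{(\omega-1)Z}{2\omega(\omega+1)}=\frac\gamma\kappa.\tag{S1}$$

We also need two identities in a variable $\lambda$:
$$(B\lambda-1)(B-a-\gamma\lambda)-(B-\omega)^2\lambda=B\gamma(1-\lambda)(\lambda-1/\kappa),\tag{S2}$$
$$1+(a-2\omega)\lambda+\gamma\lambda^2=4\mu\lambda-4(\mu+\nu)\lambda^2+(1-\lambda)(1-m\lambda),\tag{S3}$$
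where $m=\omega+2+2/(\omega+1)\ge4>\kappa$.

In (S2), the quadratic coefficients agree, and the constant terms agree by (S1). Both sides vanish at $\lambda=1$, because
$$B-1=\frac{\omega^2-1}N,\qquad B-a-\gamma=\frac{\omega^2(\omega-1)^3}{N(\omega+1)},\qquad B-\omega=\frac{\omega(\omega-1)^2}N.$$
Identity (S3) follows from $a=5-m$ and $\gamma+4\mu+4\nu=m$.

**Lemma 1.** *We have $\omega\le M^2\le\Lambda-\nu$ and $\omega^2/(\Lambda-\nu)\le1+\chi+\xi$.*

*Proof.* Put $t=(\omega+1)/\sqrt\omega\in(2,2.2)$. By (3.1),
$$M=\frac{2\kappa}{\kappa+1}=\sqrt\omega\,\frac{4(t^2-1)}{t(t^2+2)}.$$
The last fraction lies between $1$ and $t/2$, since
$$4(t^2-1)-t(t^2+2)=(t-2)(2+2t-t^2)\ge0,\qquad t^2(t^2+2)-8(t^2-1)=(t^2-2)(t^2-4)\ge0.$$
Hence $\omega\le M^2\le(\omega+1)^2/4$. Also $\Lambda-(\omega+1)^2/4=(\omega^2-1)/4\ge a(\omega-1)/4=\nu$. This proves the first claim.

Using $\Lambda-\nu\ge\omega$, we get
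$$\frac{\omega^2}{\Lambda-\nu}-(1+\chi)=\frac{\omega^2\nu}{\Lambda(\Lambda-\nu)}\le\frac{N\chi}{2(\omega+1)}.$$
This is at most $\xi$ if $N(\omega^2+\chi)\le2(\omega+1)$. With $v=\omega-1$, we have $N=2-v^2$ and $\chi\le v/2$. Therefore
$$N(\omega^2+\chi)-2(\omega+1)\le(3v-\tfrac52v^3)+(v^2-v^4)-2\le1.27+0.25-2<0.\qquad∎$$

Rescale by $f=F/M$ and $g=d/M$, and let $T$ be the support of $b$. For a set $U$, define
$$\psi_U(x)=af(x)-Bf(b)+\|b-x\|^2-2\omega\,g(x)^\top(b-x)+\gamma\|g(x)_U\|^2.$$

In the next two lemmas, $U$ is a union of four affordable sets and contains $T$. All vectors are restricted to $U$, and $G=\Sigma_{UU}/M$. The eigenvalues of $G$ lie in $[1/\kappa,1]$, and
$$f(x+u)=f(x)-2g(x)^\top u+u^\top Gu,\qquad g(x+u)=g(x)-Gu.\tag{S4}$$

**Lemma 2.** *For every $x$ supported on $U$, $\psi_U(x)\le0$.*

*Proof.* Write $g=g(x)$ and $u=b-x$. Since $f(x+G^{-1}g)\ge0$, we have $f(x)\ge g^\top G^{-1}g$. Expand $f(b)$ by (S4) and use $B>a$ to obtain
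$$-\psi_U(x)\ge u^\top(BG-\mathrm{Id})u-2(B-\omega)g^\top u+g^\top\{(B-a)G^{-1}-\gamma\,\mathrm{Id}\}g.$$
In an eigenbasis of $G$, this is a sum of quadratic forms in two variables, with matrices
$$\begin{pmatrix}B\lambda-1&-(B-\omega)\\-(B-\omega)&(B-a)/\lambda-\gamma\end{pmatrix},\qquad\lambda\in[1/\kappa,1].$$
By (S2), the determinant is nonnegative throughout this interval. As $B\ne\omega$, neither diagonal entry can vanish there. Both are positive at $\lambda=1$, so the matrices are positive semidefinite. ∎

**Lemma 3.** *Let $x,x'$ be the least squares fits on $S,S'\subseteq U$. Put $g=g(x)$, $g'=g(x')$, $I=S'\setminus S$ and $O=S\setminus S'$. Then*
$$\frac{\psi_U(x)+\psi_U(x')}2+\mu\{f(x')-f(x)\}\le\mu\|x_O\|^2-(\mu+\nu)\|g_I\|^2-\nu\|g'_O\|^2,\tag{S5}$$
$$f(x')-f(x)\le\|x_O\|^2-\|g_I\|^2.\tag{S6}$$

*Proof.* Let $\Delta=x'-x$. Since $g_S=0$, $g'_{S'}=0$ and $G\Delta=g-g'$,
$$\|G\Delta\|^2\ge\|g_I\|^2+\|g'_O\|^2.\tag{S7}$$
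Expanding $f(x)$ around $x'$ gives
$$\Delta^\top G\Delta+f(x')-f(x)=2x_O^\top g'_O\le\|x_O\|^2+\|g'_O\|^2.\tag{S8}$$
Together with $\Delta^\top G\Delta\ge\|G\Delta\|^2$, these imply (S6).

The function $\psi_U$ is quadratic, and its quadratic part has matrix $P=\mathrm{Id}+(a-2\omega)G+\gamma G^2$. The last term of (S3) is nonpositive on $[1/\kappa,1]$. Lemma 2 at the midpoint therefore gives
$$\frac{\psi_U(x)+\psi_U(x')}2=\psi_U\!\left(\frac{x+x'}2\right)+\frac14\Delta^\top P\Delta\le\mu\,\Delta^\top G\Delta-(\mu+\nu)\|G\Delta\|^2.$$
Substituting (S7) and (S8) proves (S5). ∎

**The potential.** Put $S_{-1}=\emptyset$ and
$$f_k=f(\beta^k),\qquad g^k=g(\beta^k),\qquad I_k=S_{k+1}\setminus S_k,\qquad O_k=S_k\setminus S_{k+1},$$
$$\psi_k=\psi_{T\cup S_{k+1}}(\beta^k),\qquad A_k=\tfrac12\psi_k+\mu f_k+\nu\|g^k_{O_{k-1}}\|^2.$$
Apply (S5) to $\beta^k$ and $\beta^{k+1}$ with $U=T\cup S_k\cup S_{k+1}\cup S_{k+2}$. Since $\psi_k\le\psi_U(\beta^k)$ and $\psi_{k+1}\le\psi_U(\beta^{k+1})$,
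$$\psi_k+A_{k+1}-A_k\le\mu\|\beta^k_{O_k}\|^2-(\mu+\nu)\|g^k_{I_k}\|^2-\nu\|g^k_{O_{k-1}}\|^2.$$
Because $T$ is affordable, $\|z^k_{S_{k+1}\setminus T}\|^2-\|z^k_{T\setminus S_{k+1}}\|^2\ge0$. Add this to the right side, expand $\psi_k$, and use $(g^k)^\top\beta^k=0$. The result is
$$\begin{aligned}a\{f_k-\Phi f(b)\}+A_{k+1}-A_k\le{}&-\|b-\beta^k\|^2+2\omega\,b^\top g^k-\gamma\|g^k_{T\cup S_{k+1}}\|^2\\&+\mu\|\beta^k_{O_k}\|^2-(\mu+\nu)\|g^k_{I_k}\|^2-\nu\|g^k_{O_{k-1}}\|^2\\&+\|z^k_{S_{k+1}\setminus T}\|^2-\|z^k_{T\setminus S_{k+1}}\|^2.\end{aligned}\tag{S9}$$

The right side is a sum over coordinates. Fix $j$, and write $x=\beta_j^k$ and $g=g_j^k$, so that $z_j^k=x+Mg$. Here $g=0$ if $j\in S_k$, and $x=0$ otherwise. Record the membership of $j$ in $S_{k-1},S_k,S_{k+1}$ by three bits, with a dot standing for either value.

If $j\notin T$, its contribution is nonpositive in each case:

| Pattern | Upper bound on the contribution |
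|---|---|
| ·11 | $0$ |
| ·10 | $(\mu-1)x^2\le0$ |
| ·01 | $\{M^2-(\Lambda-\nu)\}g^2\le0$ |
| ·00 | $0$ |

If $j\in T$, maximize over $x$ or $g$, and use (S1) and Lemma 1:

| Pattern | Upper bound on the contribution | Bound after maximizing |
|---|---|---|
| ·11 | $-(b_j-x)^2$ | $0$ |
| ·10 | $-(b_j-x)^2-(1-\mu)x^2$ | $-\chi b_j^2$ |
| 101 | $-b_j^2+2\omega b_jg-\Lambda g^2$ | $\chi b_j^2$ |
| 001 | $-b_j^2+2\omega b_jg-(\Lambda-\nu)g^2$ | $(\chi+\xi)b_j^2$ |
| ·00 | $-b_j^2+2\omega b_jg-(\gamma+M^2)g^2$ | $-\xi b_j^2$ |

The second row uses $(1-\mu)/(2-\mu)=\chi$. The last uses $\gamma+M^2\ge\omega^2+\chi$.

Define the weights
$$\pi_{kj}=\begin{cases}0,&j\in S_k,\\ \chi,&j\in S_{k-1}\setminus S_k,\\ \chi+\xi,&j\notin S_{k-1}\cup S_k.\end{cases}$$
Each entry in the last column is at most $(\pi_{kj}-\pi_{k+1,j})b_j^2$. Hence $V_k=A_k+\sum_j\pi_{kj}b_j^2$ satisfies
$$a\,e_k\le V_k-V_{k+1},\qquad e_k:=f_k-\Phi f(b).\tag{S10}$$
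Now $V_k$ is determined by $(S_{k-1},S_k,S_{k+1})$, so it takes finitely many values and cannot decrease strictly forever. Therefore some $e_k\le0$, which proves (3.2).

**The rate.** Let $U=T\cup S_{k-1}\cup S_k\cup S_{k+1}$. As in Lemma 2, $\|g^k_U\|^2\le f_k$. Nonnegativity of $f$ at the midpoint of $b$ and $\beta^k$ gives $\|b-\beta^k\|^2\le2\kappa\{f_k+f(b)\}$. Also $\sum_j\pi_{kj}b_j^2\le(\chi+\xi)\|b-\beta^k\|^2$. Thus $|V_k|\le D_0\{f_k+f(b)\}$, where $D_0$ depends only on $\delta$.

Let $k_*$ be the first index with $e_{k_*}\le0$. We may assume $k_*\ge2K$, since otherwise (3.3) is immediate. For $k\le k_*$, put $W_k=(V_k-V_{k_*})/a$, which is nonnegative by (S10). Since $f_{k_*}\le\Phi f(b)$, there is $D\ge1$ depending only on $\delta$ such that
$$W_k\le D\{e_k+f(b)\}\qquad(k<k_*).$$
In particular $W_0\le Df_0$. By (S10),
$$W_{k+1}\le W_k-e_k\le(1-1/D)W_k+f(b),$$
so $W_K\le D\{e^{-K/D}f_0+f(b)\}$. Finally, $\sum_{k=K}^{2K-1}e_k\le W_K$, which proves (3.3). ∎

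### S1.3 Proof of Theorem 4(b)

Put $C_0=C/(2\ell)$, and keep the notation of Section S1.2 with $L_0=0$. We first show that
$$\|z^k_{S_{k+1}\setminus T}\|^2-\ell\|z^k_{T\setminus S_{k+1}}\|^2\ge0.\tag{S11}$$
This is clear if the second norm is zero. Otherwise $S_{k+1}\cup T$ is unaffordable, so $c(S_{k+1}\setminus T)>(2\ell-1)C_0$. Every price is at most $C_0$. We can therefore take $\ell$ disjoint subsets of $S_{k+1}\setminus T$ greedily, each with cost in $[C_0,2C_0)$. Exchanging any one of them for $T\setminus S_{k+1}$ keeps the set affordable. By optimality of $S_{k+1}$, each has squared score at least $\|z^k_{T\setminus S_{k+1}}\|^2$. This proves (S11).

By (S4), $\kappa\{f_k-f(b)\}\le-\|b-\beta^k\|^2+2\kappa\,b^\top g^k$. Adding (S6) and $M^{-2}$ times (S11) bounds $\kappa\{f_k-f(b)\}+f_{k+1}-f_k$ by a sum over coordinates. Their contributions, by membership in $S_k$ and $S_{k+1}$, are:

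| Pattern | $j\notin T$ | $j\in T$ |
|---|---|---|
| 11 | $(M^{-2}-1)x^2\le0$ | $-(b_j-x)^2\le0$ |
| 10 | $0$ | $-(b_j-x)^2-(\ell/M^2-1)x^2\le-(1-M^2/\ell)b_j^2$ |
| 01 | $0$ | $-b_j^2+2\kappa b_jg-g^2\le(\kappa^2-1)b_j^2$ |
| 00 | $0$ | $-b_j^2+2\kappa b_jg-\ell g^2\le0$ |

The last row uses $\ell\ge2>\kappa^2$. By assumption, $1-M^2/\ell\ge\kappa^2-1$. Hence the quantity $f_k+(\kappa^2-1)\|b_{T\setminus S_k}\|^2$ falls by at least $\kappa\{f_k-f(b)\}$ at step $k$. It takes finitely many values, so $f_k\le f(b)$ for some $k$. ∎

### S1.4 Proofs of Theorems 3 and 4(a)

Choose $\delta'<\delta$ with $\Phi(\delta')>R$ for Theorem 3, or $\Psi(\delta')>R$ for Theorem 4(a). In this section, $M,\kappa,\omega,N$ and $Z$ are computed from $\delta'$.

**Step 1: a matrix of order three.** Let $w=(\varphi,\varphi,-\tau)^\top$, where $\varphi,\tau>0$ and $2\varphi^2+\tau^2=\kappa-1$. Set
$$H=\mathrm{Id}+ww^\top,\qquad\Gamma=MH^{-1}=M(\mathrm{Id}-ww^\top/\kappa),\qquad R_0=\frac{(1+\varphi^2)(1+\tau^2)}{(1-\varphi\tau)^2}.$$
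The eigenvalues of $\Gamma$ are $1+\delta'$, $1+\delta'$ and $1-\delta'$.

For Theorem 3, take $(\varphi,\tau)=\sqrt{(\omega-1)/Z}\,(\omega,\ \omega+1)$. Then $2\varphi^2+\tau^2=\kappa-1$ by (3.1), and
$$1+\varphi^2=\frac{(\omega+1)(2\omega+1)}Z,\qquad1+\tau^2=\frac{2\omega(2\omega+1)}Z,\qquad1-\varphi\tau=\frac{N(2\omega+1)}Z.$$
Thus $R_0=\Phi(\delta')$.

This representation also proves the comparison with HCR. We have $\varphi^2+\tau^2<\kappa-1$. For any $\delta'<1/2$, the arithmetic–geometric mean inequality then gives
$$\Phi(\delta')<\left(\frac{\kappa+1}{3-\kappa}\right)^2=(1-2\delta')^{-2}.$$

For Theorem 4(a), take $\varphi^2=(\kappa-1)/4$ and $\tau^2=(\kappa-1)/2$. Then $\varphi\tau<1$, $R_0=\Psi(\delta')$ and $\Gamma_{33}=1$.

**Step 2: normalized columns.** Let $J_1=\{1,2\}$ and $J_2=\{3,4\}$. Let $J_3=\{5,6\}$ for Theorem 3, and $J_3=\{5\}$ for Theorem 4(a). Write $u_i$ for the indicator of $J_i$, scaled to unit length. If $|J_i|=2$, let $u_i'$ be a unit vector supported on $J_i$ and orthogonal to $u_i$. Define
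$$\tilde\Sigma=\sum_{i,l}\Gamma_{il}u_iu_l^\top+\sum_{i:\,|J_i|=2}(2-\Gamma_{ii})u_i'u_i'^\top.$$
This matrix has unit diagonal, and its eigenvalues lie in $[1-\delta',1+\delta']$. Let $\tilde X$ have Gram matrix $\tilde\Sigma$.

We write vectors in the span of $u_1,u_2,u_3$ as triples. For $h>1$, consider the response $\tilde X\vartheta$, where
$$\vartheta=(1+\varphi^2,\ 1+\varphi^2,\ h-\varphi\tau).$$
The difference $\vartheta-(1,0,h)$ is the second column of $H$. So the vector of residual correlations at $(1,0,h)$ is $(0,M,0)$. Hence $(1,0,h)$ is the least squares fit on $J_1\cup J_3$, with loss $MH_{22}=M(1+\varphi^2)$. By symmetry, the fit on $J_2\cup J_3$ is $(0,1,h)$, with residual correlations $(M,0,0)$ and the same loss.

The fit on $J_1\cup J_2$ is $\vartheta$ minus $(h-\varphi\tau)/H_{33}$ times the third column of $H$. Its loss is $M(h-\varphi\tau)^2/(1+\tau^2)$. The ratio of the two losses tends to $R_0$ as $h\downarrow1$. Fix $h>1$ so that it exceeds $R$.

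All entries of $\tilde\Sigma\vartheta$ are positive. Indeed, as a triple it equals $\Gamma(1,0,h)^\top+(0,M,0)^\top$. Its first and third components are positive because $\Gamma_{11},\Gamma_{13},\Gamma_{33}>0$, and its second equals its first by symmetry. Let $v>0$ be the common value of its two entries on $J_2$.

**Step 3: entering the cycle from zero.** Add a normalized column $X_0$ orthogonal to $\tilde X$. Put $\eta_j=-1$ for $j\in J_2$, and $\eta_j=1$ for $j\in J_1\cup J_3$. For small $\varepsilon>0$, define
$$X_j=\sqrt{1-\varepsilon^2}\,\tilde X_j+\varepsilon\eta_jX_0,\qquad y=tX_0+\sqrt{1-\varepsilon^2}\,\tilde X\vartheta,\qquad t=(1-\varepsilon^2)v/\varepsilon.$$
The columns are normalized, and $y$ lies in their span. For small $\varepsilon$ this is a $\delta$-instance. Give every variable unit price, except that variable 5 costs $C-3$ in Theorem 4(a). The sets
$$E_1=\{0\}\cup J_1\cup J_3,\qquad E_2=\{0\}\cup J_2\cup J_3$$
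each use the whole budget, and $T=\{0\}\cup J_1\cup J_2$ costs five.

On a set containing variable 0, the other fitted coefficients are those of Step 2. The loss and the residual correlations are those of Step 2 multiplied by $1-\varepsilon^2$. The coefficient of variable 0 is $t+O(\varepsilon)$, which tends to infinity as $\varepsilon\to0$.

At the start, $d(0)_0=t$ and $d(0)_j=(1-\varepsilon^2)\{\eta_jv+(\tilde\Sigma\vartheta)_j\}$ for $j\ge1$. The support of $d(0)$ is exactly $E_1$, so $S_1=E_1$ for every positive step size.

**Step 4: staying in the cycle.** Suppose $S_k=E_1$; the case $S_k=E_2$ is symmetric. Apart from its large entry at variable 0, the score vector is the triple
$$\big(1,\ s_k(1-\varepsilon^2)M,\ h\big).$$

In Theorem 3, the knapsack discards the two smallest entries. The entries on $\{0\}\cup J_3$ exceed both entries on $J_1$, so they are kept.

In Theorem 4(a), an affordable set omits either variable 5 or at least two other variables. Omitting variable 5 loses squared score $h^2>1$, whereas omitting $J_1$ loses only $1$. So variable 5 is kept, and so is variable 0.

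In both cases, the two discarded variables form whichever of $J_1,J_2$ has the smaller score. In a tie, $J_2$ is discarded. Thus $S_{k+1}\in\{E_1,E_2\}$. For $s_k=1$ and small $\varepsilon$, all maximizers are unique and the two sets alternate.

Every iterate, including zero, is therefore supported on $E_1$ or $E_2$. By Step 2, its loss exceeds $R$ times that of the fit $b$ on $T$. Finally, $L(b)\ge L^*>0$, because $\Sigma$ is nonsingular and the support of $\beta^{true}$ is unaffordable. ∎

### S1.5 Proof of Corollary 1

Let $P$ be an orthogonal projection of rank $m$, and let $\mathbf g$ be an independent standard Gaussian vector. The linearization argument of Hsu et al. (2012) gives
$$\mathbb Ee^{\|P\zeta\|^2/(4\sigma^2)}=\mathbb Ee^{\zeta^\top P\mathbf g/(\sqrt2\sigma)}\le\mathbb Ee^{\|P\mathbf g\|^2/4}=2^{m/2}.$$
Apply this to the span of $X\beta^{true}$ and the columns in a union of four affordable sets. There are at most $|\mathcal A|^4$ such spaces, and each has dimension at most $4q+1$. Also $2^q\le|\mathcal A|$. By Markov's inequality and a union bound, all these projections satisfy $\|P\zeta\|\le\sqrt n\,\epsilon_n$ with probability at least $1-\alpha$.

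On that event, take $L_0=\|\zeta\|^2/n-\epsilon_n^2$. Expanding the square in $L$ shows that
$$\{r(x)-\epsilon_n\}^2\le F(x)\le\{r(x)+\epsilon_n\}^2$$
for every $x$ supported on a union of four affordable sets. Theorem 2 with $b=\beta^*$ gives $r(\hat\beta)-\epsilon_n\le\sqrt{\Phi(\delta)}\,\{r(\beta^*)+\epsilon_n\}$, as claimed.

For sharpness, fix $R<\Phi(\delta)$ and take $\Sigma$ and $\beta^{true}$ from Theorem 3. As $n\to\infty$, we have $\epsilon_n\to0$, and $X^\top\zeta/n\to0$ in probability. Without noise, the knapsack problems arising from $\emptyset$, $E_1$ and $E_2$ have unique maximizers. With probability tending to one, noise leaves all three maximizers unchanged. Every iterate is then supported on $E_1$ or $E_2$, so $r(\beta^k)^2>R\,r(\beta^*)^2$ for all $k$. Since $r(\beta^*)$ is a positive constant, no smaller leading coefficient is valid. ∎
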